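\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\fLA}{\tilde f^{\mathrm{LA}}}
\newcommand{\BLA}{\tilde B^{\mathrm{LA}}_{\gamma\gamma^*}}

\title{\bf A Short Proof of Variable Selection Asymptotics\\ for the Quasi-Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quasi-posterior allows Bayesian variable selection in a regression for which only a mean and a variance function have been specified. Its justification is a theorem of Hadj-Amar and Jewson. The Laplace-approximated log quasi-Bayes factor against the true model decreases linearly when an active variable is omitted, and behaves as a complexity penalty plus half a chi-squared variable when inactive variables are added. The existing proof draws on general theory for generalised posteriors, M-estimators and quasi-likelihood ratios. This paper obtains both conclusions, with the same constants and error terms, from one expansion that holds in every model. The tools are Taylor's theorem, Chebyshev's inequality and the central limit theorem. Neither concavity nor root-$n$ consistency in misspecified models is required. We also supply three conditions missing from the printed hypotheses. They hold automatically for linear and count regression with independent and identically distributed data, and examples show that the theorem is false if any one of them is dropped.
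\end{abstract}

\section{Introduction}

Suppose that a response $y$ is recorded with $p$ predictors $x$, and that we wish to learn which predictors matter. In a generalised linear model, $E[y\mid x]=\mu(x^\top\beta)$, this means learning the vector $\gamma\in\{0,1\}^p$ that marks the non-zero entries of $\beta$. We call each $\gamma$ a model. Bayes factors discard a model that omits an active variable at an exponential rate, and a model with superfluous variables at a polynomial rate \citep{dawid}. Computing them, however, requires a full likelihood.

The quasi-posterior \citep{lin,agnoletto} uses instead the quasi-likelihood of \citet{wedderburn}, which involves only two moments. \citet{hj}, henceforth HJ, applied it to variable selection. Their main result, Theorem~2 of that paper, says that quasi-Bayes factors behave asymptotically as correctly specified Bayes factors do.

Earlier arguments for results of this kind either (i) begin with the estimator, or (ii) work directly with the criterion. The proof of HJ, patterned on \citet{rossell}, is of type (i). It obtains consistency and equicontinuity from Theorems~5 and~7 of \citet{miller}. It then obtains root-$n$ consistency in every model from Theorem~5.23 of \citet{vdv}, which rests on empirical process theory, and imports the chi-squared limit from \citet{mccullagh}. The factors of the Laplace approximation are then analysed in turn. We know of no other proof of the theorem. Arguments of type (ii) include the convexity method of \citet{hjort} and the quadratic bracketing of \citet{spokoiny}. The first requires a concave criterion and the second exponential moments, and the theorem of HJ requires neither.

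We give an elementary proof of type (ii). An interpolation inequality shows that the log quasi-likelihood converges together with its first two derivatives. Taylor's theorem at the posterior mode then expresses the whole Laplace approximation in terms of the score, with a \emph{relative} error. This one formula covers every model. In an over-specified model the score obeys the central limit theorem. In an under-specified model only its square matters, so a bound of order $n^{-1/4}$ on the average score suffices, and one finite difference provides it. None of the four general theorems above is used.

One qualification is needed. Read literally, the hypotheses printed in HJ do not imply their conclusion, because their proof uses three facts that those hypotheses do not supply. We state the missing conditions, show when they are automatic, and give a counterexample in the absence of each.

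Section~\ref{sec:qp} defines the quasi-Bayes factor, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses them. Appendix~\ref{app:proofs} contains the regularity conditions and the entire proof of the theorem. Appendix~\ref{app:extra}, on which that proof does not depend, examines the three conditions.

\section{Quasi-posterior model selection}\label{sec:qp}

\subsection{The quasi-likelihood}

We observe independent pairs $(x_i,y_i)\in\R^p\times\R$, $i=1,\dots,n$, with $p$ fixed. The covariates may be random or deterministic. For some $\beta^*\in\R^p$ and $\psi^*>0$,
\begin{equation}\label{eq:moments}
E[y_i\mid x_i]=\mu_i:=\mu(x_i^\top\beta^*),\qquad \var[y_i\mid x_i]=\psi^*V(\mu_i).
\end{equation}
As usual, the inverse link $\mu$ is monotone and $C^2$, and the variance function $V$ is positive and $C^1$ on the range of $\mu$. For a fixed $a$ in that range, the log quasi-likelihood at the true dispersion is
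\[
Q_n(\beta)=\frac1n\sum_{i=1}^n\ell_i(\beta),\qquad
\ell_i(\beta)=\int_a^{\mu(x_i^\top\beta)}\frac{y_i-t}{\psi^*V(t)}\,dt .
\]
Let $\hat\beta$ maximise $Q_n$ over $\R^p$. The dispersion is estimated from the Pearson residuals by
\[
\hat\psi=\frac{n}{n-p}R_n(\hat\beta),\qquad
R_n(\beta)=\frac1n\sum_{i=1}^n r_i(\beta)^2,\qquad
r_i(\beta)=\frac{y_i-\mu(x_i^\top\beta)}{V(\mu(x_i^\top\beta))^{1/2}} .
\]
The log quasi-likelihood at the estimated dispersion is $\rho_nQ_n$, where $\rho_n=\psi^*/\hat\psi$.

\subsection{Motivating examples}

All the applications in HJ use one of two specifications.

\begin{example}[Linear regression]\label{ex:lin}
Here $\mu(s)=s$ and $V(t)=1$.
\end{example}

\begin{example}[Count data]\label{ex:count}
Here $y_i\ge0$, $\mu(s)=e^s$ and $V(t)=t$.
\end{example}

\subsection{The prior and the Laplace approximation}

Let $\R^\gamma$ be the subspace of vectors with $\beta_j=0$ whenever $\gamma_j=0$. Write $|\gamma|$ for its dimension and $\nabla_\gamma$ for differentiation within it. The true model $\gamma^*$ marks the non-zero entries of $\beta^*$. We write $\gamma^*\subseteq\gamma$ if $\beta^*\in\R^\gamma$.

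Each model has a prior density $\pi_\gamma$ on $\R^\gamma$, which is Gaussian in HJ. Let $\tilde\beta_\gamma$ maximise $n\rho_nQ_n+\log\pi_\gamma$ over $\R^\gamma$. The Laplace approximation to the marginal quasi-likelihood is
\begin{equation}\label{eq:LA}
\fLA(\gamma)=\Big(\frac{2\pi}{n}\Big)^{|\gamma|/2}
\frac{\pi_\gamma(\tilde\beta_\gamma)\exp\{n\rho_nQ_n(\tilde\beta_\gamma)\}}
{\det\{-\rho_n\nabla_\gamma^2Q_n(\tilde\beta_\gamma)-n^{-1}\nabla_\gamma^2\log\pi_\gamma(\tilde\beta_\gamma)\}^{1/2}},
\end{equation}
and the quasi-Bayes factor is $\BLA=\fLA(\gamma)/\fLA(\gamma^*)$. For the empty model, densities and determinants equal one.

\section{Theoretical guarantees}\label{sec:theory}

Let $Q=\lim_nEQ_n$, and let $\beta^*_\gamma$ be the maximiser of $Q$ over $\R^\gamma$. As in HJ, the notation presupposes that there is exactly one. Put
\[
Z_\gamma=\sqrt n\,\nabla_\gamma Q_n(\beta^*_\gamma),\qquad
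H_\gamma=-\lim_nE\nabla^2_\gamma Q_n(\beta^*_\gamma).
\]
The regularity conditions are listed in Section~\ref{sec:reg}. Conditions A1 and A2 come from HJ. The three missing conditions are a local Lipschitz bound on $R_n$ (A3.1), a rate for the bias and variance of $Q_n$ (A3.2), and Lindeberg's condition (A3.3).

\subsection{One expansion for all models}

\begin{theorem}[Expansion of the Laplace approximation]\label{thm:exp}
Assume A1, A2 and A3.1. Then $\rho_n=1+O_p(n^{-1/2})$ and, for every $\gamma$,
\begin{equation}\label{eq:exp}
\log\fLA(\gamma)=n\rho_nQ_n(\beta^*_\gamma)+c_n(\gamma)
+\tfrac12Z_\gamma^\top H_\gamma^{-1}Z_\gamma+o_p(1+\|Z_\gamma\|^2),
\end{equation}
where $c_n(\gamma)=\frac12|\gamma|\log(2\pi/n)+\log\pi_\gamma(\beta^*_\gamma)-\frac12\log\det H_\gamma$.
\end{theorem}

The expansion does not require $Z_\gamma=O_p(1)$. This is why under-specified models need no estimation theory of their own.

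\subsection{Model selection}

Subtracting two instances of \eqref{eq:exp} leads to the theorem of HJ.

\begin{theorem}[Asymptotics of the quasi-Bayes factor]\label{thm:main}
Assume A1, A2 and A3.1, and fix $\gamma$.
\begin{enumerate}
\item[(i)] If $\gamma^*\not\subseteq\gamma$ and A3.2 holds, then $Q(\beta^*_\gamma)-Q(\beta^*_{\gamma^*})<0$ and
\[
\log\BLA=n\{Q(\beta^*_\gamma)-Q(\beta^*_{\gamma^*})\}+O_p(\sqrt n).
\]
\item[(ii)] If $\gamma^*\subsetneq\gamma$ and A3.3 holds, then with $k=|\gamma|-|\gamma^*|$,
\[
\log\BLA=C(\gamma,\gamma^*)+U_n+o_p(1),\qquad U_n\sim\tfrac12\chi^2_k,
\]
where
\[
C(\gamma,\gamma^*)=\frac k2\log\frac{2\pi}{n}
+\log\frac{\pi_\gamma(\beta^*_\gamma)}{\pi_{\gamma^*}(\beta^*_{\gamma^*})}
+\frac12\log\frac{\det H_{\gamma^*}}{\det H_\gamma}.
\]
\end{enumerate}
\end{theorem}

The law of $U_n$ may be read as a limit law. It may also be read as exact if an auxiliary uniform variable is allowed, as it must be for discrete data. We prove both versions.

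\subsection{The three additional conditions}

\begin{proposition}[When A3 is automatic]\label{prop:auto}
Assume A1 and A2.
\begin{enumerate}
\item[(a)] If the pairs $(x_i,y_i)$ are identically distributed, then A3.2 and A3.3 hold.
\item[(b)] In Examples~\ref{ex:lin} and~\ref{ex:count}, A3.1 holds.
\item[(c)] If the covariates are bounded, then A3.1, A3.3 and the variance bound in A3.2 hold, whatever $\mu$ and $V$ are.
\end{enumerate}
\end{proposition}

Theorem~5.23 of \citet{vdv}, on which the original proof relies, concerns identically distributed observations. In that setting Theorem~\ref{thm:main} therefore holds under A1 and A2 alone for both examples, and for every $\mu$ and $V$ when the covariates are bounded. In general, A1 and A2 are not enough.

\begin{proposition}[A3 cannot be omitted]\label{prop:counter}
Theorem~\ref{thm:main} becomes false if any one of A3.1, A3.2 and A3.3 is deleted, even when A1 and A2 are imposed in their original form.
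\end{proposition}

\section{Discussion}\label{sec:disc}

The proof is short because the two parts of Theorem~\ref{thm:main} ask for different precision. Part (i) tolerates an error of order $\sqrt n$, so root-$n$ consistency of the estimator is more than it needs. Part (ii) requires an error $o_p(1)$, but both models are then expanded at the same point $\beta^*$. Their leading terms cancel exactly, including the estimated dispersion.

Selection consistency needs neither A3.2 nor A3.3. Theorem~\ref{thm:exp} and Lemmas~\ref{lem:smooth} and~\ref{lem:score} show that $n^{-1}\log\BLA$ has a negative limit in case (i), and that $\log\BLA=-\frac k2\log n+O_p(1)$ in case (ii). Like the theorem itself, the argument is confined to fixed $p$, since the constant in the interpolation inequality depends on the dimension.

\appendix

\section{Proofs of theoretical results}\label{app:proofs}

\subsection{Notation}

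For a $C^2$ function $f$ and a compact set $K$, let $\|f\|_K$ be the largest absolute value taken on $K$ by $f$ and its partial derivatives of orders one and two. We write $r_i^*=r_i(\beta^*)$ and
\[
\theta(s)=\int_a^{\mu(s)}\frac{dt}{\psi^*V(t)}.
\]
The constant $c$ may change from line to line.

\subsection{Regularity conditions}\label{sec:reg}

Conditions involving $\gamma$ are imposed on every model. We allow any bounded prior density $\pi_\gamma$ that is $C^2$ near $\beta^*_\gamma$, the Gaussian prior of HJ being one. Some such convention is needed to make sense of the mode and the Hessian in \eqref{eq:LA}.

\begin{assumption}[Data and prior]\leavevmode
\begin{enumerate}
\item[A1.1] The pairs $(x_i,y_i)$ are independent and satisfy \eqref{eq:moments}.
\item[A1.2] The density $\pi_\gamma$ is continuous and positive at $\beta^*_\gamma$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Quasi-likelihood]
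There is an open convex set $B_\gamma\subseteq\R^\gamma$ with the following properties.
\begin{enumerate}
\item[A2.1] $\beta^*_\gamma\in B_\gamma$.
\item[A2.2] $Q_n$ is $C^3$ on $B_\gamma$, and $M_n=\sup_{B_\gamma}\|\nabla_\gamma^3Q_n\|$ satisfies $\sup_nEM_n<\infty$.
\item[A2.3] For each $\beta\in B_\gamma$, $Q(\beta)$ is finite and $\var Q_n(\beta)\to0$.
\item[A2.4] $H_\gamma$ exists and is positive definite.
\item[A2.5] Either (i) some compact neighbourhood $B^*_\gamma\subset B_\gamma$ of $\beta^*_\gamma$ satisfies
\[
\limsup_n\sup_{\beta\in\R^\gamma\setminus B^*_\gamma}Q_n(\beta)<Q(\beta^*_\gamma)\quad\text{almost surely},
\]
or (ii) $Q_n$ is concave.
\item[A2.7] $\sum_{i\le n}\var(r_i^{*2})=O(n)$.
\end{enumerate}
\end{assumption}

The numbering is that of HJ, and each condition follows from its counterpart there. Their A2.2 bounds $M_n$ uniformly, whereas we bound only its mean. We read their A2.3 as Kolmogorov's criterion $\sum_ii^{-2}\var\ell_i(\beta)<\infty$. The printed version has a factor $n^{-2}$ outside the infinite sum. That version also implies ours, but it contradicts A2.4 even in Example~\ref{ex:lin}. Their A2.6 is not needed. The other half of their A2.7 is the variance bound of A3.2 at the point $\beta^*_\gamma$.

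\begin{assumption}[Dispersion and design]\leavevmode
\begin{enumerate}
\item[A3.1] On a neighbourhood of $\beta^*$, $|R_n(\beta)-R_n(\beta^*)|\le L_n\|\beta-\beta^*\|$ with $L_n=O_p(1)$.
\item[A3.2] Uniformly on a neighbourhood of $\beta^*_\gamma$ in $\R^\gamma$, $EQ_n-Q=O(n^{-1/2})$ and $\var Q_n=O(n^{-1})$.
\item[A3.3] The scores $\xi_i=\nabla\ell_i(\beta^*)$ satisfy
$n^{-1}\sum_{i\le n}E[\|\xi_i\|^2\,\mathbb I(\|\xi_i\|>\epsilon\sqrt n)]\to0$ for all $\epsilon>0$.
\end{enumerate}
\end{assumption}

Each of these fills a gap in the original argument. The proof of Proposition~A.2 of HJ infers $R_n(\hat\beta)-R_n(\beta^*)=O_p(n^{-1/2})$ from continuity, which gives no rate; A3.1 supplies one. The proof of their part (i) sets $EQ_n=Q$ and uses a theorem for identically distributed data; A3.2 replaces both steps. Their part (ii) rests on asymptotic normality of the score, which A3.3 supplies.

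\subsection{Proofs of preliminary results}

Throughout this subsection we assume only A1 and A2.

\subsubsection{Convergence of derivatives}

The first lemma is a version in mean of Theorem~7 of \citet{miller}. We prove it by the scaling argument familiar from polynomial interpolation \citep[Chapter~3]{ciarlet}.

\begin{lemma}\label{lem:smooth}
The function $Q$ is $C^2$ on $B_\gamma$, and $E\|Q_n-Q\|_K\to0$ for every compact $K\subset B_\gamma$. In particular, $\nabla_\gamma Q(\beta^*_\gamma)=0$ and $\nabla^2_\gamma Q(\beta^*_\gamma)=-H_\gamma$.
\end{lemma}

\begin{proof}
It suffices to treat a closed ball $K$. Let $J=[-1,1]^{|\gamma|}$ and $S=\{-1,0,1\}^{|\gamma|}$. A polynomial $P$ of degree at most two that vanishes on $S$ is zero. By equivalence of norms, all such polynomials satisfy $\|P\|_J\le c\max_S|P|$.

Let $f$ have third derivatives bounded by $M$ on $B_\gamma$, and let $z+hJ\subset B_\gamma$ with $0<h\le1$. The function $v\mapsto f(z+hv)$ is within $cMh^3$ of its quadratic Taylor polynomial in the norm $\|\cdot\|_J$. Hence
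\[
h^2\|f\|_{z+hJ}\le c\max_{v\in S}|f(z+hv)|+cMh^3 .
\]
For small $h$, finitely many such cubes cover $K$. Thus, for a finite set $S_h\subset B_\gamma$ not depending on $f$, and with $c$ depending only on $|\gamma|$,
\[
\|f\|_K\le ch^{-2}\max_{S_h}|f|+cMh .
\]
By A2.3, $Q_n\to Q$ in mean at each point of $S_h$. Taking $f=Q_n$ shows that $E\|Q_n\|_K$ is finite, and taking $f=Q_n-Q_m$ gives
\[
\limsup_{n,m\to\infty}E\|Q_n-Q_m\|_K\le 2ch\sup_nEM_n .
\]
Since $h$ is arbitrary, $Q_n$ is Cauchy in mean in the separable Banach space $C^2(K)$, and so converges in mean. The limit is continuous and equals $Q(\beta)$ almost surely for each $\beta$. It is therefore non-random and equal to $Q$.
\end{proof}

\subsubsection{Expansion at the mode}

The next lemma treats $\hat\beta$ and the posterior modes together. Keeping the error relative to the quadratic term is the idea behind the bracketing of \citet{spokoiny}. The use of concavity along rays follows \citet[Lemma~2]{hjort}.

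\begin{lemma}\label{lem:mode}
Let $0\le\lambda_n=O_p(n^{-1})$ and $F_n=Q_n+\lambda_n\log\pi_\gamma$, with $F_n=Q_n$ if $\lambda_n=0$. With probability tending to one, $F_n$ attains its maximum over $\R^\gamma$. Any maximiser $t_n$ satisfies $-\nabla_\gamma^2F_n(t_n)=H_\gamma+o_p(1)$ and
\begin{align}
\sqrt n\,(t_n-\beta^*_\gamma)&=H_\gamma^{-1}Z_\gamma+o_p(1+\|Z_\gamma\|),\label{eq:mode}\\
n\{F_n(t_n)-F_n(\beta^*_\gamma)\}&=\tfrac12Z_\gamma^\top H_\gamma^{-1}Z_\gamma+o_p(1+\|Z_\gamma\|^2).\label{eq:max}
\end{align}
\end{lemma}

\begin{proof}
Write $b=\beta^*_\gamma$ and fix a small $\epsilon>0$. We claim that for some $\delta>0$, possibly random but not depending on $n$, with probability tending to one,
\begin{equation}\label{eq:sep}
Q_n(\beta)\le Q_n(b)-\delta\quad\text{for all $\beta\in\R^\gamma$ with $\|\beta-b\|\ge\epsilon$.}
\end{equation}
Lemma~\ref{lem:smooth} gives such a bound on any compact subset of $B_\gamma\setminus\{b\}$, because $Q$ is continuous and $b$ is its only maximiser. Under A2.5(i), apply this to $\{\beta\in B^*_\gamma:\|\beta-b\|\ge\epsilon\}$. The assumption itself covers the complement of $B^*_\gamma$, since $Q_n(b)\to Q(b)$ in probability. Under A2.5(ii), apply it to the sphere $\|\beta-b\|=\epsilon$, and extend the bound outwards by concavity along rays from $b$. This proves \eqref{eq:sep}.

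As $\lambda_n\log\{\sup\pi_\gamma/\pi_\gamma(b)\}=o_p(1)$, the bound \eqref{eq:sep} also holds for $F_n$ with $\delta/2$. Moreover, $F_n$ is $C^2$ on the closed $\epsilon$-ball. So, with probability tending to one, a maximiser exists, every maximiser lies in the open ball, and $\nabla_\gamma F_n(t_n)=0$. Since $\epsilon$ is arbitrary, $t_n\to b$ in probability.

By Lemma~\ref{lem:smooth}, $-\nabla^2_\gamma F_n=H_\gamma+o_p(1)$ uniformly on the segment from $b$ to $t_n$. With $u=\sqrt n(t_n-b)$, Taylor's theorem at $t_n$ gives
\[
\sqrt n\,\nabla_\gamma F_n(b)=\{H_\gamma+o_p(1)\}u,\qquad
n\{F_n(t_n)-F_n(b)\}=\tfrac12u^\top\{H_\gamma+o_p(1)\}u .
\]
The left side of the first identity is $Z_\gamma+o_p(1)$, which yields \eqref{eq:mode}. Substituting into the second yields \eqref{eq:max}.
\end{proof}

\subsubsection{Consequences of a correct mean and variance}

The third lemma records the moment identities of \citet{wedderburn}.

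\begin{lemma}\label{lem:score}
If $\gamma^*\not\subseteq\gamma$, then $Q(\beta^*_\gamma)<Q(\beta^*)$. If $\gamma^*\subseteq\gamma$, then $\beta^*_\gamma=\beta^*$, $EZ_\gamma=0$ and $\var Z_\gamma\to H_\gamma$.
\end{lemma}

\begin{proof}
For every $\beta$,
\[
E[\ell_i(\beta)-\ell_i(\beta^*)\mid x_i]=\int_{\mu_i}^{\mu(x_i^\top\beta)}\frac{\mu_i-t}{\psi^*V(t)}\,dt\le0 .
\]
So $\beta^*$ is the maximiser of $Q$ over $\R^p$, which proves both claims about $\beta^*_\gamma$. With $s_i=x_i^\top\beta^*$,
\[
\xi_i=(y_i-\mu_i)\theta'(s_i)x_i,\qquad
-\nabla^2\ell_i(\beta^*)=\{\mu'(s_i)\theta'(s_i)-(y_i-\mu_i)\theta''(s_i)\}x_ix_i^\top .
\]
Since $\mu'(s_i)=\psi^*V(\mu_i)\theta'(s_i)$, conditioning on $x_i$ gives $E\xi_i\xi_i^\top=-E\nabla^2\ell_i(\beta^*)$ and $E\xi_i=0$. For $\gamma^*\subseteq\gamma$, independence then gives $\var Z_\gamma=-E\nabla_\gamma^2Q_n(\beta^*)\to H_\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}

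\begin{proof}
Apply \eqref{eq:mode} to the full model with $\lambda_n=0$. By Lemma~\ref{lem:score}, $\hat\beta-\beta^*=O_p(n^{-1/2})$, so A3.1 gives $R_n(\hat\beta)=R_n(\beta^*)+O_p(n^{-1/2})$. The variable $R_n(\beta^*)$ has mean $\psi^*$ and, by A2.7, variance $O(n^{-1})$. Hence $\rho_n=1+O_p(n^{-1/2})$.

Now take any $\gamma$ and set $\lambda_n=1/(n\rho_n)$. Then $\tilde\beta_\gamma$ maximises $F_n$, and \eqref{eq:LA} reads
\[
\log\fLA(\gamma)=n\rho_nF_n(\tilde\beta_\gamma)+\frac{|\gamma|}{2}\log\frac{2\pi}{n}
-\frac12\log\det\{-\rho_n\nabla_\gamma^2F_n(\tilde\beta_\gamma)\}.
\]
Since $n\rho_nF_n(\beta^*_\gamma)=n\rho_nQ_n(\beta^*_\gamma)+\log\pi_\gamma(\beta^*_\gamma)$, Lemma~\ref{lem:mode} turns this into \eqref{eq:exp}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Part (i) uses the finite difference behind Landau's inequality between derivatives. Part (ii) uses the projection from the classical proof of Wilks' theorem \citep[Chapter~16]{vdv}. It also uses the Lindeberg--Feller theorem: if independent centred vectors $\xi_i$ satisfy the condition in A3.3 and $n^{-1}\sum_{i\le n}\var\xi_i\to\Sigma$, then $n^{-1/2}\sum_{i\le n}\xi_i$ converges in law to $N(0,\Sigma)$ \citep[Proposition~2.27]{vdv}.

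\begin{proof}
\textbf{Part (i).} Let $b=\beta^*_\gamma$, $D_n=Q_n-Q$ and $h=n^{-1/4}$, and let $v$ be a coordinate vector of $\R^\gamma$. By A3.2 and Chebyshev's inequality, $D_n(b)$ and $D_n(b+hv)$ are $O_p(n^{-1/2})$. By Lemma~\ref{lem:smooth}, $\nabla_\gamma Q(b)=0$ and $\nabla_\gamma^2D_n=O_p(1)$ uniformly near $b$. Therefore
\[
v^\top\nabla_\gamma Q_n(b)=v^\top\nabla_\gamma D_n(b)=\frac{D_n(b+hv)-D_n(b)}{h}+O_p(h)=O_p(n^{-1/4}),
\]
so $\|Z_\gamma\|^2=O_p(\sqrt n)$. Also $c_n(\gamma)=O(\log n)$ and $\rho_nQ_n(b)=Q(b)+O_p(n^{-1/2})$. Thus \eqref{eq:exp} becomes
\[
\log\fLA(\gamma)=nQ(\beta^*_\gamma)+O_p(\sqrt n).
\]
The same holds for $\gamma^*$. Subtracting gives the expansion, and Lemma~\ref{lem:score} gives the sign.

\medskip\noindent\textbf{Part (ii).} By Lemma~\ref{lem:score}, $\beta^*_\gamma=\beta^*_{\gamma^*}=\beta^*$, so the first term of \eqref{eq:exp} is the same in both models. By that lemma and the Lindeberg--Feller theorem, $W_n=H_\gamma^{-1/2}Z_\gamma$ converges in law to $N(0,I)$.

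Let $A$ consist of the columns of $H_\gamma^{1/2}$ indexed by $\gamma^*$. Since $Z_{\gamma^*}$ is a subvector of $Z_\gamma$ and $H_{\gamma^*}$ is the corresponding block of $H_\gamma$, we have $Z_{\gamma^*}=A^\top W_n$ and $H_{\gamma^*}=A^\top A$. As $c_n(\gamma)-c_n(\gamma^*)=C(\gamma,\gamma^*)$, subtraction in \eqref{eq:exp} gives
\[
\log\BLA=C(\gamma,\gamma^*)+T_n+o_p(1),\qquad
T_n=\tfrac12W_n^\top\{I-A(A^\top A)^{-1}A^\top\}W_n .
\]
The matrix in braces is an orthogonal projection of rank $k$, so $T_n$ converges in law to $\frac12\chi^2_k$.

For the exact version, let $G_n$ and $G$ be the distribution functions of $T_n$ and $\frac12\chi_k^2$. Let $\omega$ be uniform on $(0,1)$ and independent of the data. The randomised quantile transform
\[
U_n=G^{-1}\{(1-\omega)G_n(T_n-)+\omega G_n(T_n)\}
\]
has law $G$, and $|G(U_n)-G(T_n)|\le\sup|G_n-G|\to0$. Both sequences are non-negative and tight, and $G$ is continuous and strictly increasing on $[0,\infty)$. Hence $T_n=U_n+o_p(1)$.
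\end{proof}

\section{Additional details on Assumption 3}\label{app:extra}

\subsection{Proof of Proposition~\ref{prop:auto}}

\begin{proof}
\textbf{Part (a).} The score $\xi_1$ is square integrable by Lemma~\ref{lem:score}, so dominated convergence gives A3.3. Since $EQ_n=Q$, it remains to bound $E\ell_1(\beta)^2$ near $\beta^*_\gamma$. Write
\[
\ell_1(\beta)=(y_1-\mu_1)\theta(x_1^\top\beta)+m(x_1^\top\beta),\qquad
m(s)=\int_a^{\mu(s)}\frac{\mu_1-t}{\psi^*V(t)}\,dt,
\]
so that
\[
E[\ell_1(\beta)^2\mid x_1]=\psi^*V(\mu_1)\theta(x_1^\top\beta)^2+m(x_1^\top\beta)^2 .
\]
Take a cube in $B_\gamma$ centred at $\beta^*_\gamma$, and let $S$ consist of its vertices and $\beta^*$. For $\beta$ in the cube, $x_1^\top\beta$ lies between its values at two vertices. The function $\theta$ is monotone, while $m$ increases up to $x_1^\top\beta^*$ and decreases afterwards. Each of the two terms in the last display is therefore at most its maximum over $S$. Hence $E\ell_1(\beta)^2\le\sum_{v\in S}E\ell_1(v)^2$, which is finite by A2.3.

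\medskip\noindent\textbf{Part (b).} In Example~\ref{ex:lin}, $\nabla R_n=-2\psi^*\nabla Q_n$, and Lemma~\ref{lem:smooth} applies.

In Example~\ref{ex:count}, for $\|\beta-\beta^*\|\le\eta$,
\[
\|\nabla\{r_i(\beta)^2\}\|\le\|x_i\|e^{\eta\|x_i\|}(\mu_i+y_i^2/\mu_i),
\]
and the last factor has conditional mean $2\mu_i+\psi^*$. Call non-negative variables $w_i$ bounded on average if $\sum_{i\le n}Ew_i=O(n)$. It suffices that $(1+\mu_i)e^{2\eta\|x_i\|}$ be bounded on average for some $\eta>0$. Since $e^{2\eta\|x_i\|}\le\mu_ie^{4\eta\|x_i\|}+\mu_i^{-1}$, we need only treat $\mu_ie^{4\eta\|x_i\|}$ and $\mu_i^{-1}$.

For the first, A2.3 shows that
\[
\psi^*\{2\ell_i(\beta^*)-\ell_i(\beta^*+v)-\ell_i(\beta^*-v)\}=2\mu_i\{\cosh(x_i^\top v)-1\}
\]
is bounded on average for each small $v$. Fix a small $h>0$ and put $4\eta=h/\sqrt p$. Considering $\|x_i\|\le1$ and $\|x_i\|>1$ separately gives
\[
\mu_ie^{4\eta\|x_i\|}\le c+c\sum_{j=1}^p\mu_i\{\cosh(hx_{ij})-1\},
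\]
and the right side is bounded on average. For the second, $y_i\ge0$ gives $E[|r_i^*|\mid x_i]\le2\mu_i^{1/2}$. By H\"older's inequality,
\[
\psi^{*3}\le E[|r_i^*|\mid x_i]^2\,E[r_i^{*4}\mid x_i]\le4\mu_iE[r_i^{*4}\mid x_i].
\]
So $\mu_i^{-1}$ is bounded on average by A2.7.

\medskip\noindent\textbf{Part (c).} For $\beta$ in a bounded set,
\[
\|\nabla\{r_i(\beta)^2\}\|\le c(1+r_i^{*2}),\qquad |\ell_i(\beta)|\le c(1+|r_i^*|),\qquad \|\xi_i\|\le c|r_i^*| .
\]
Since $Er_i^{*2}=\psi^*$, the first two bounds give A3.1 and the variance bound. The third and A2.7 give $\sum_{i\le n}E\|\xi_i\|^4=O(n)$, which implies A3.3.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Each example has $p=1$, $\psi^*=1$, a standard normal prior and $a=\mu(0)$. The empty model $\gamma=0$ then has $\fLA(0)=1$. In each, $Q_n$ is concave, its third derivative is bounded by a constant near $\beta^*$, and $0<H_1<\infty$. Kolmogorov's criterion holds near $\beta^*$, so $Q_n$ is almost surely pointwise bounded there. The sums of $\var\ell_i(\beta^*)$ and $\var(r_i^{*2})$ over $i\le n$ are $O(n)$. Thus all of A1 and A2 of HJ hold.

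\medskip\noindent\textbf{Without A3.1.} Take $\mu(s)=e^s$, $V(t)=t$ for $t>0$, and $\beta^*=1$. Let the $x_i$ be independent with $P(x_i<-t)=1/t$ for $t\ge1$, and let $y_i=e^{x_i}\pm e^{x_i/2}$ with independent fair signs. A1 and A2 permit such negative responses. The function $\ell_i(\beta)=y_ix_i\beta-e^{x_i\beta}+1$ and its first three derivatives are bounded by a constant on $(1/2,2)$. Conditions A3.2 and A3.3 hold by Proposition~\ref{prop:auto}(a).

By \eqref{eq:mode} and the central limit theorem, $P(\hat\beta>1+n^{-1/2})$ has a positive limit. With probability tending to one, some $i\le n$ has $x_i<-n^{3/4}$. When both events occur and $n$ is large,
\[
n\hat\psi\ge r_i(\hat\beta)^2\ge(e^{x_i/2}-e^{x_i})^2e^{-x_i\hat\beta}\ge\tfrac14\exp(n^{1/4}).
\]
Concavity and \eqref{eq:LA} give $\log\fLA(1)\le nQ_n(\hat\beta)/\hat\psi$, and $Q_n(\hat\beta)=O_p(1)$. For $\gamma=0$ it follows that $\log\BLA\ge-1$ with probability bounded away from zero. This contradicts part (i).

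\medskip\noindent\textbf{Without A3.2.} In Example~\ref{ex:lin} take $x_i=(1+i^{-1/4})^{1/2}$ and $y_i\sim N(x_i,1)$, so that $\beta^*=1$ and $Q(\beta)=\beta-\beta^2/2$. Conditions A3.1 and A3.3 hold by Proposition~\ref{prop:auto}(c). For $\gamma=0$, Theorem~\ref{thm:exp} gives
\[
\log\BLA=-\frac12\sum_{i\le n}x_i^2+O_p(\sqrt n)=-\frac n2-\frac23n^{3/4}+O_p(\sqrt n).
\]
Part (i) would give $-n/2+O_p(\sqrt n)$.

\medskip\noindent\textbf{Without A3.3.} In Example~\ref{ex:lin}, where A3.1 holds, take $\beta^*=0$. If $i=j^3$ for an integer $j$, let $x_i=\sqrt3\,j$, and let $y_i$ equal $\pm j$ with probability $1/(2j^2)$ each and $0$ otherwise. For all other $i$, let $x_i=0$ and $y_i\sim N(0,1)$. Then
\[
\frac1n\sum_{i\le n}x_i^2\to1,\qquad \sum_{i\ge1}\frac{x_i^2}{i^2}<\infty,\qquad \sum_{i\le n}Ey_i^4\le4n .
\]
By the Borel--Cantelli lemma only finitely many $x_iy_i$ are non-zero, so $Z_1\to0$ almost surely. For $\gamma=1$, Theorem~\ref{thm:exp} gives $\log\BLA=C(\gamma,\gamma^*)+o_p(1)$. This contradicts part (ii).
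\end{proof}

\end{document}
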